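# Partial De-Anonymization in Random Graphs with Hidden Structure at Low Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who compares an anonymized social graph with a public one has two sources of evidence: relationships that appear in both graphs, and shared hidden structure such as communities or locations. We determine how the two combine. The edge probabilities and the anonymizing permutation may have any finitely supported joint prior. The sampling probability must be polynomially small in terms of the description length of the hidden state, the expected number of common edges and the least nonzero edge probability. Under this condition, a variational formula gives the posterior log-probability of the identities of every group of users up to $O(n)$, and bounds the optimal number of identified users from both sides. We deduce sharp thresholds for several models with polynomially many hidden communities. For a smooth nondegenerate translation-invariant kernel on a finely discretized torus of dimension $D\le3$, the attacker needs $1-D/4$ times the edge information needed in a dense Erdős–Rényi graph.

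## I. Introduction

Deleting names from a social graph may fail to protect its users when a second, public graph describes the same people [1]. Pedarsani and Grossglauser [2] modeled the two graphs as independent samples, with probability $s$, of an Erdős–Rényi graph on $n$ users. Onaran, Garg and Erkip [3] asked what the attacker can do when the underlying graph has communities. They found the maximum a posteriori matching when the community labels are known in both graphs. They also observed that the problem without labels is a form of community detection with side information. Exact recovery with two balanced communities was later settled in [4], [5].

The number of users that can be identified is well understood for Erdős–Rényi graphs. For a constant edge probability $p$, Wu, Xu and Yu [6] showed that it jumps from $o(n)$ to $n-o(n)$ at
$$ns^2J(p)=2\log n,\qquad J(p)=p\big(\log(1/p)-1+p\big).\tag{1}$$
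For polynomially small $p$, Ding and Du [7] and Du [8] showed that it is governed by dense subgraphs of the graph of common edges. Sufficient conditions for inhomogeneous graphs appear in [9], [10]. Vassaux [10] also proves a converse when edge probabilities are roughly of order $1/n$.

In these sharp thresholds, hidden structure reveals a negligible part of the $\log n$ nats that specify an identity. Work on geometric matching [11], [12] studies the opposite extreme, where the evidence comes from latent positions. Yarandi and Ganassali [13] combine Gaussian edges with separately observed features. We study the case where hidden structure is worth order $\log n$ nats per user and must be learned from the same edges that are being matched. Revealing the structure, or taking a union bound over it, then changes the answer at leading order.

We make two contributions. First, under the low-sampling condition (3) below, we separate the two kinds of evidence. Consider a *twin experiment* in which the graphs share the hidden structure but have conditionally independent edges. A posterior sample is correct on a set that nearly maximizes the edge information inside the set minus the set's anonymity in the twin experiment. The users identified by any other attack lie inside such a set. No symmetry, independence or recoverability of the structure is assumed.

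Second, for block models with polynomially many hidden communities, we bound the twin anonymity by counting users with nearly equal rows of edge probabilities. This gives explicit sharp thresholds, including for a sparse geometric model.

The variational problem extends the one Du [8] uses for Erdős–Rényi graphs. Our results are information-theoretic, and they do not cover constant $s$.

## II. System Model

Let $V=[n]$. A *state* $\theta=(p,\pi)$ consists of a probability $p_e$ for each unordered pair $e$ of users and a permutation $\pi$ of $V$. It is drawn from a prior $\mu$ with finite support $\Omega$.

Given $\theta$, the underlying graph contains each $e$ independently with probability $p_e$. The graphs $g_1$ and $g_2$ keep each of its edges independently with probability $s$. Their edge indicators are $X_e$ and $Y_e$. The attacker knows $\mu$ and $s$ and observes $G=(A,B)$, where $A_e=X_e$ and $B_{\pi(e)}=Y_e$. An attack $\hat\pi$ *identifies* $v$ if $\hat\pi(v)=\pi(v)$. The model of [3] is the case where $p$ is fixed and $\pi$ is uniform among community-preserving permutations.

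The law $\nu_p$ of $(X_e,Y_e)$ when $p_e=p$ has $\nu_p(1,1)=ps^2$ and $\nu_p(1,0)=\nu_p(0,1)=ps(1-s)$. Its marginals are $q_p=\mathrm{Bern}(ps)$. Put $L_0\equiv1$ and, for $p>0$,
$$L_p(x,y)=\frac{\nu_p(x,y)}{q_p(x)q_p(y)}=1+s^2p(1-p)\frac{(x-ps)(y-ps)}{(ps(1-ps))^2}.\tag{2}$$

We construct the twin experiment on the same probability space. Let
$$a(p)=\frac{ps(1-s)}{1-ps}\le ps,\qquad c(p)=\frac{ps^2(1-p)}{1-2ps+ps^2}\le ps^2 .$$
Given $\theta$, take independent variables $U_e,U'_e\sim\mathrm{Bern}(a(p_e))$ and $Z_e,Z'_e\sim\mathrm{Bern}(c(p_e))$, and set
$$X_e=U_e\vee Z_e,\qquad Y_e=U'_e\vee Z_e,\qquad Y^\circ_e=U'_e\vee Z'_e .$$
We have $(1-a)(1-c)=1-ps$ and $(1-a)^2(1-c)=\nu_p(0,0)$. Hence $(X_e,Y_e)$ has law $\nu_{p_e}$, and $(X_e,Y_e^\circ)$ has law $q_{p_e}\otimes q_{p_e}$. The *twin observation* is $G^\circ=(A,B^\circ)$, where $B^\circ_{\pi(e)}=Y^\circ_e$.

Let $p_0$ be the least nonzero edge probability in any state, and let
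$$m=\max\Big\{n,\ \max_{\theta\in\Omega}\sum_e s^2p_e\Big\},\qquad H=\max\{n,\log|\Omega|\}.$$
The *low-sampling condition* is that, for a fixed $\gamma>0$,
$$s\,m\,H\le p_0^3\,n^{2-\gamma}.\tag{3}$$

For example, suppose that $p_0$ is constant and $s^2$ has order $\log n/n$, as in (1). Then (3) holds if $H\le n^{3/2-2\gamma}$. This allows polynomially many hidden communities, or latent vectors with $n^{0.49}$ bits per user. Zero probabilities are unrestricted, so the underlying graph can also be sparse.

We write $\pi_F$ for the restriction of $\pi$ to $F$, and $\mathbb P(\pi_F\mid G)$ for the posterior probability of its true value. We often use the following form of Markov's inequality, also conditionally. If a random variable $T$ has mass function $f$, and $f'\ge0$ has total mass at most one, then
$$\mathbb P\{f'(T)>e^xf(T)\}\le e^{-x}.\tag{4}$$

## III. The Posterior Distribution of Identities

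**Definition 1.** For $F\subseteq V$, the *edge information*, the *twin anonymity* and the *surplus* of $F$ are
$$\ell(F)=\sum_{e\subseteq F}\log L_{p_e}(X_e,Y_e),\qquad h(F)=-\log\mathbb P(\pi_F\mid G^\circ),\qquad \Phi(F)=\ell(F)-h(F).$$
Let $\Phi^*=\max_F\Phi(F)$.

**Theorem 1.** *Assume (3). There is a constant $C$, depending only on $\gamma$, such that for large $n$ each of the following holds with probability at least $1-3e^{-n}$.*

*(a) Simultaneously for all $R\subseteq V$,*
$$\Big|-\log\mathbb P(\pi_R\mid G)-\Big(\Phi^*-\max_{F\supseteq R}\Phi(F)\Big)\Big|\le Cn .$$

*(b) The set $F$ of users identified by a sample from the posterior satisfies $\Phi(F)\ge\Phi^*-Cn$.*

*(c) For any given attack, the identified users are contained in a set $F$ with $\Phi(F)\ge\Phi^*-Cn$.*

*Proof.* Constants and $o(n)$ terms depend only on $\gamma$, and $C$ may change from line to line. By (3), $s\le n^{-\gamma}$, so we may assume $s\le1/8$. Also, $sm$ and $sH$ are at most $p_0^3n^{1-\gamma}$.

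Fix a deterministic set $F$. We compare both experiments with a third one, from which each is obtained by inserting a few edges. The *reduced observation* $G^-$ is built like $G$ from indicators $(X_e^-,Y_e^-)$. These equal $(U_e,U'_e)$, except that $(1,1)$ is replaced by $(0,0)$ when $e\subseteq F$.

Let $\mathcal C$ be the set of pairs where this replacement was made or where $Z_e\vee Z'_e=1$. Both $G$ and $G^\circ$ arise from $G^-$ by inserting at most two edges at each pair of $\mathcal C$. Given $(\theta,G^-)$, pairs belong to $\mathcal C$ independently, and
$$\mathbb P\{e\in\mathcal C\mid\theta,G^-\}\le 2c(p_e)+2a(p_e)^2\le4s^2p_e.\tag{5}$$

Let $W_\theta$, $W^\circ_\theta$ and $W^-_\theta$ be the likelihoods of the three experiments. For $\theta'=(p',\pi')$, write $\theta'\sim\theta$ if $\pi'_F=\pi_F$. Define
$$S_F=\sum_{\theta'\sim\theta}\frac{\mu(\theta')W_{\theta'}(G)}{\mu(\theta)W_\theta(G)}\ge1,$$
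and define $S^\circ_F$ and $S^-_F$ likewise from $(W^\circ,G^\circ)$ and $(W^-,G^-)$.

Let $K_{\theta'}$ be the likelihood that uses $\nu$ on pairs inside $F$ and $q\otimes q$ on the others. Then
$$W_{\theta'}=K_{\theta'}\Lambda_{\theta'},\qquad \Lambda_{\theta'}(A,B)=\prod_{e\not\subseteq F}L_{p'_e}(A_e,B_{\pi'(e)}),$$
and $\Lambda_\theta(G)=e^{\ell(F)-\ell(V)}$.

Put $\sigma=\pi^{-1}\pi'$ and $p''_e=p'_{\sigma^{-1}e}$. The state $\theta'$ pairs $X_e$ with $Y_{\sigma e}$. It assigns the parameter $p'_e$ to $X_e$ and the parameter $p''_e$ to $Y_e$. Let
$$\delta_e=|p'_e-p_e|+|p''_e-p_e|\le2 .$$
Call $\theta'$ *close* if $s\sum_e\delta_e^2\le1000H$, and *far* otherwise. At most $3m/(s^2p_0)$ of the $\delta_e$ are nonzero. By Cauchy–Schwarz and (3), every close state therefore satisfies
$$s^2\sum_e\delta_e\le\sqrt{3000\,smH/p_0}\le55\,p_0\,n^{1-\gamma/2}.\tag{6}$$

**Proposition 1.** *With probability at least $1-5e^{-3n}$ the following hold.*

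*(i) Far states contribute at most $e^{-n}$ to each of $S_F$, $S_F^\circ$ and $S_F^-$.*

*(ii) $G^-$ has at most $4m/s+3n$ edges.*

*(iii) Uniformly over close $\theta'\sim\theta$,*
$$\frac{K_{\theta'}(G^-)}{K_\theta(G^-)}=e^{o(n)}\,\frac{W^-_{\theta'}(G^-)}{W^-_\theta(G^-)},$$
*and the same holds with $W^\circ$ in place of $K$.*

*Proof.* (i) In all three experiments, each graph on its own has independent edges. An edge with parameter $p$ has probability $b(p)$ equal to $ps$, $a(p)$ or $a(p)(1-a(p))$. The same function $b$ applies under $\theta$ and under $\theta'\sim\theta$. Since $b\le s$ and $db/dp\ge s/2$,
$$\big(\sqrt{b(p)}-\sqrt{b(p')}\big)^2\ge s(p-p')^2/16 .$$
The Bhattacharyya coefficient of $\mathrm{Bern}(b)$ and $\mathrm{Bern}(b')$ is at most $\exp(-(\sqrt b-\sqrt{b'})^2/2)$. Discarding one graph can only increase a Bhattacharyya coefficient. Taking the geometric mean of the two one-graph bounds, the coefficient between the laws under $\theta$ and $\theta'$ is at most $\exp(-s\sum_e\delta_e^2/128)$.

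For far states this is below $e^{-7H}$. Moreover, $\sum_{\theta,\theta'}\sqrt{\mu(\theta)\mu(\theta')}\le e^H$. So the sum of the square roots of the far terms has mean at most $e^{-6H}$, and Markov's inequality gives (i).

(ii) This follows from $\mathbb E\exp\sum_e(U_e+U'_e)\le e^{4m/s}$.

(iii) Given $\theta$, for each $\theta'$ we have $\mathbb E\exp\big(\tfrac12\sum_e(U_e+U'_e)\delta_e\big)\le\exp(2s\sum_e\delta_e)$. A union bound over $\Omega$ shows that, with probability at least $1-e^{-3H}$, all close states satisfy
$$s\sum_e(X_e^-+Y_e^-)\delta_e\le4s^2\sum_e\delta_e+8sH=o(n).\tag{7}$$

The likelihoods $K_{\theta'}$, $W^\circ_{\theta'}$ and $W^-_{\theta'}$ vanish together at $G^-$, namely when some edge is assigned parameter zero. Suppose they do not vanish. Note that
$$a(p)=q_p(1)L_p(1,0),\qquad 1-a(p)=q_p(0)L_p(0,0),$$
and that $G^-$ has no outcome $(1,1)$ inside $F$. Hence the contribution of a pair to $W^-_{\theta'}/K_{\theta'}$, or to $W^-_{\theta'}/W^\circ_{\theta'}$, is a product of at most three factors of the forms
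$$L_p(1,0),\qquad L_p(0,0),\qquad 1+\frac{a(p)^2}{(1-a(p))^2},$$
each evaluated at $p'_e$ or $p''_e$. For $\theta$, the same factors are evaluated at $p_e$.

The first form occurs only at pairs carrying an edge of $G^-$, and its logarithm has derivative $O(s)$ in $p$. The logarithms of the other two have derivative $O(s^2)$. The claim follows from (6) and (7). ∎

Parts (ii) and (iii), and the statement about $S_F^-$ in (i), depend only on $(\theta,G^-)$. Whenever we condition on $(\theta,G^-)$ below, we assume that they hold.

We next record the effect of inserting one edge with parameter $p$. It multiplies a nonzero likelihood by
$$o_1(p)=\frac{ps}{1-ps},\qquad o_2(p)=\frac{ps(1-s)}{1-2ps+ps^2}\qquad\text{or}\qquad o_3(p)=\frac s{1-s},$$
according as its coordinate is unpaired, paired with an absent edge, or paired with a present edge. A zero likelihood stays zero. Both $o_1$ and $o_2$ are proportional to $p/(1-tp)$ for some $t\in[0,1/4]$. For $p>0$ and each $j$, we thus have
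$$\frac{ps}2\le o_2(p)\le o_1(p)\le o_3(p)\le2s,\tag{8}$$
$$\min\{1,p'/p\}^2\le\frac{o_j(p')}{o_j(p)}\le1+\frac{2|p'-p|}p.\tag{9}$$

Let $S_F^=$ be the part of $S_F$ that comes from close states for which the fixed set of $\sigma$ is exactly $F$.

**Proposition 2.** *With probability at least $1-Ce^{-3n}$,*
$$S_F^=\le e^{Cn}S_F^-\,e^{\ell(F)-\ell(V)}\qquad\text{and}\qquad S_F^\circ\le e^{Cn}S_F^-.$$

*Proof.* Condition on $(\theta,G^-)$. Take a state $\theta'$ counted in $S_F^=$ with $W_{\theta'}(G^-)>0$, and put
$$\varrho=\frac{W_{\theta'}(G)/W_{\theta'}(G^-)}{K_\theta(G)/K_\theta(G^-)}.$$
We claim that $\varrho$ has conditional mean at most $e^{o(n)}$. As in [3], the dependence between pairs runs along the cycles of $\sigma$.

Call a pair $e\not\subseteq F$ *anchored* if $Y^-_{\sigma e}=1$, or $X^-_{\sigma^{-1}e}=1$, or $\sigma e=e$. In the last case $e$ is a transposition of $\sigma$. By (ii), at most $4m/s+4n$ pairs are anchored. Call $e\in\mathcal C$ *linked* if $e\not\subseteq F$ and either $e$ is anchored or one of $\sigma e,\sigma^{-1}e$ lies in $\mathcal C$.

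Insert the new edges one at a time. By (8), a linked pair contributes at most $16/p_e^2$ to $\varrho$. At an unlinked pair $e\not\subseteq F$, the numerator uses $o_2$ and the denominator uses $o_1\ge o_2$. At a pair inside $F$, both use the same $o_j$. By (9), an unlinked pair therefore contributes at most
$$r_e=(1+2\delta_e/p_e)^2 .$$

Define a *block* to be a single anchored pair, or a set of two or three distinct pairs that are consecutive on a cycle of $\sigma$. We consider only blocks whose pairs all have $p_e>0$. Every path or cycle with at least two elements splits into segments of sizes two and three. So the linked pairs form a disjoint union of blocks, and
$$\varrho\le\sum_{\mathcal B}\ \prod_{e\in\bigcup\mathcal B}\frac{16}{p_e^2}\mathbf 1\{e\in\mathcal C\}\prod_{e\in\mathcal C\setminus\bigcup\mathcal B}r_e,$$
where $\mathcal B$ ranges over all families of disjoint blocks.

Put $\xi=64s^2/p_0\le1$. By (5), the conditional mean of $\varrho$ is at most
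$$\prod_{e:\,p_e>0}\big(1+4s^2p_e(r_e-1)\big)\prod_{\text{blocks }Q}\big(1+\xi^{|Q|}\big).$$
There are at most $2m/(s^2p_0)$ blocks of size two or three. The logarithm of the last display is thus at most
$$\frac{48s^2}{p_0}\sum_e\delta_e+\Big(\frac{4m}s+4n\Big)\xi+\frac{2m}{s^2p_0}\,\xi^2 .$$
This is $o(n)$ by (3) and (6), which proves the claim.

Sum over $\theta'$, apply Markov's inequality and use (iii). With conditional probability at least $1-e^{-3n}$,
$$S_F^=\,\Lambda_\theta(G)\le e^{3n+o(n)}\sum_{\theta'\sim\theta}\frac{\mu(\theta')W^-_{\theta'}(G^-)\Lambda_{\theta'}(G^-)}{\mu(\theta)W^-_\theta(G^-)}.\tag{10}$$

It remains to remove $\Lambda_{\theta'}$. Under $W^-_{\theta'}$, the coordinates that enter $\Lambda_{\theta'}$ are independent with means $a(p'_e)$. Since $|a(p)-ps|\le ps^2$, formula (2) gives
$$\sum_{(A,B)}W^-_{\theta'}(A,B)\Lambda_{\theta'}(A,B)\le\prod_e(1+2p'_es^4)\le e^{2s^2m}=e^{o(n)}.$$
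The random variable $(\pi_F,G^-)$ has mass function $\sum_{\theta'\sim\theta}\mu(\theta')W^-_{\theta'}(G^-)$. By (4), applied without conditioning, the sum in (10) is at most $e^{3n+o(n)}S_F^-$ except with probability $e^{-3n}$. This proves the first inequality.

For the second, replace $W$, $K$ and $G$ by $W^\circ$, $W^\circ$ and $G^\circ$, and allow every close $\theta'\sim\theta$. Now every pair of $\mathcal C$ contributes at most $r_e$, and the factor $\Lambda$ is absent. Far states are handled by (i). ∎

**Proposition 3.** *With probability at least $1-Ce^{-3n}$,*
$$S_F\ge e^{-Cn}S_F^-\,e^{\ell(F)-\ell(V)}\qquad\text{and}\qquad S_F^\circ\ge e^{-Cn}S_F^-.$$

*Proof.* A single inserted edge can make a likelihood vanish, so we first soften the zeros. Let $\tilde K_{\theta'}$ be $K_{\theta'}$ with each $p'_e$ replaced by $\max\{p'_e,n^{-2}\}$. This is a probability law, and pointwise
$$\tilde K_{\theta'}\ge(1-4s/n^2)^{n^2}K_{\theta'}\ge K_{\theta'}/2 .$$
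Apply (4) to $(\pi_F,G)$. With probability at least $1-e^{-3n}$,
$$S_F\,\Lambda_\theta(G)\ge e^{-3n}\sum_{\theta'\sim\theta}\frac{\mu(\theta')\tilde K_{\theta'}(G)}{\mu(\theta)K_\theta(G)}.\tag{11}$$

For $p_e>0$ put $\zeta_e=\min\{1,\delta_e/p_e\}$. By (9), inserting an edge at $e$ lowers $\log(\tilde K_{\theta'}/K_\theta)$ by at most $4\delta_e/p_e$ if $\delta_e\le p_e/2$, and by at most $4\log n$ in any case. Each pair of $\mathcal C$ therefore lowers it by at most $16\zeta_e\log n$.

Let $\bar\zeta_e$ be the average of $\zeta_e$ over close $\theta'\sim\theta$, with weights $\mu(\theta')W^-_{\theta'}(G^-)$. By (i), these states carry at least half of $S_F^-$. By (iii) and Jensen's inequality, the sum in (11) is at least
$$e^{-o(n)}\,S_F^-\exp\Big(-16\log n\sum_{e\in\mathcal C}\bar\zeta_e\Big).$$

The numbers $\bar\zeta_e\in[0,1]$ are determined by $(\theta,G^-)$. Using (5), (6) and the inequality $x^\zeta\le1+\zeta x$ for $\zeta\in[0,1]$, we get
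$$\mathbb E\Big[n^{(\gamma/4)\sum_{e\in\mathcal C}\bar\zeta_e}\,\Big|\,\theta,G^-\Big]\le\exp\Big(4n^{\gamma/4}s^2\sum_ep_e\bar\zeta_e\Big)=e^{o(n)}.$$
So $\log n\sum_{e\in\mathcal C}\bar\zeta_e\le16n/\gamma$ except with probability $e^{-3n}$. This proves the first inequality. The second follows in the same way, with $W^\circ$ and $G^\circ$ in place of $K$ and $G$, and without $\Lambda$. ∎

We now finish the proof of the theorem. With probability at least $1-e^{-n}$, the three propositions hold for all $2^n$ sets $F$. Put $\Xi=S^\circ_\emptyset e^{-\ell(V)}$. Since $e^{-h(F)}=S_F^\circ/S^\circ_\emptyset$, eliminating $S_F^-$ gives
$$S_F^=\le e^{Cn}\,\Xi e^{\Phi(F)},\qquad S_F\ge e^{-Cn}\,\Xi e^{\Phi(F)}.\tag{12}$$
For every $R\subseteq V$,
$$\max_{F\supseteq R}S_F\le S_R\le e^{-n}+\sum_{F\supseteq R}S_F^= .$$
The term $e^{-n}$ can be absorbed, because $\Xi e^{\Phi(V)}=S_V^\circ\ge1$. Hence
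$$\log S_R=\log\Xi+\max_{F\supseteq R}\Phi(F)+O(n).$$
Part (a) follows from $\mathbb P(\pi_R\mid G)=S_R/S_\emptyset$.

By (12), the close states that identify exactly $F$ have posterior mass at most $e^{2Cn+\Phi(F)-\Phi^*}$. The far states have mass at most $e^{-n}$. Summing over $F$ gives (b), with a larger constant.

For (c), fix $R$. The probability that the attack is correct on $R$ while $\mathbb P(\pi_R\mid G)<e^{-2n}$ is at most $e^{-2n}$. Take a union bound over $R$, and apply (a) to the set that the attack identifies. ∎

**Corollary 1.1.** *Assume (3), and for real $t$ let $F_t$ maximize $\Phi(F)+t|F|$. For $t>0$ and large $n$, a posterior sample identifies at least $|F_{-t}|-Cn/t$ users, and any given attack identifies at most $|F_t|+Cn/t$ users. Each statement holds with probability at least $1-3e^{-n}$.*

*Proof.* If $\Phi(F)\ge\Phi^*-Cn$, then $\pm t(|F|-|F_{\pm t}|)\le\Phi(F_{\pm t})-\Phi(F)\le Cn$. Apply parts (b) and (c). ∎

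*Remark 1.* If $|F_t|-|F_{-t}|=o(n)$ for some $t\to\infty$, the corollary gives the optimal number of identified users up to $o(n)$, and a single posterior sample attains it.

*Remark 2.* With known labels, as in [3], the twin observation is independent of $\pi$. Then $h(F)=\sum_{v\in F}\log n_v+O(n)$, where $n_v$ is the size of the community of $v$. For one community with $p=n^{-\alpha}$ and $nps^2$ constant, $\Phi$ reduces to the functional of [8]. Condition (3) then requires $\alpha<1/7$, whereas [8] treats all $\alpha\in(0,1]$.

## IV. Thresholds with Hidden Communities

Consider $k\le n^{O(1)}$ communities and a known symmetric matrix $(P_{ij})$ of edge probabilities. The labels $z\in[k]^V$ have an arbitrary prior and are hidden in both graphs. The permutation $\pi$ is uniform and independent of $z$. Thus $H=O(n\log n)$. Write $p_{uw}=P_{z_uz_w}$, also for $u=w$.

**Definition 2.** The distance between two users, and the size of the *crowd* of $v$ at level $r$, are given by
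$$d(u,v)^2=s\sum_{w\in V}\big(\sqrt{p_{uw}}-\sqrt{p_{vw}}\big)^2,\qquad N_v(r)=\big|\{u:d(u,v)^2\le r\}\big|.$$

**Theorem 2.** *In this block model with $s\le1/2$, asymptotically almost surely (a.a.s.) every $F\subseteq V$ satisfies*
$$\sum_{v\in F}\log N_v\Big(\frac1{\log n}\Big)-O(n\log\log n)\le h(F)\le\sum_{v\in F}\log N_v(\log^3n)+O(n).$$

*Proof.* For the upper bound we guess a small sample, in the manner of [14]. Include each user in a set $V_0$ independently with probability $1/\log n$. Define a distance between communities by
$$d_0(i,j)^2=s\sum_{w\in V_0}\big(\sqrt{P_{iz_w}}-\sqrt{P_{jz_w}}\big)^2 .$$
By Chernoff's bound, a.a.s. $|V_0|\le2n/\log n$, and $d(u,v)^2>\log^3n$ implies $d_0(z_u,z_v)^2\ge\frac12\log^2n$ for all $u,v$. There are then $(kn)^{|V_0|}=e^{O(n)}$ possible guesses for $(z_{V_0},\pi_{V_0})$.

Given a guess, estimate the label of every other node of each twin graph by maximum likelihood from its edges to the sample. If the guess is correct, label $j$ is at least as likely as the true label $i$ with probability at most $e^{-d_0(i,j)^2/2}$, by the Bhattacharyya bound. So a.a.s. all estimates are within $d_0$-distance $\rho=\sqrt{2\log(kn^2)}$ of the truth.

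Give each $v\notin V_0$ the list of anonymized nodes outside the sample whose estimate is within $2\rho$ of its own. For the correct guess, this list contains $\pi(v)$. Every member $\pi(u)$ has $d_0(z_u,z_v)\le4\rho$, so the list has at most $N_v(\log^3n)$ members.

Now choose a guess uniformly, follow it on $F\cap V_0$, and choose uniformly from the lists on $F\setminus V_0$. This produces $\pi_F$ with probability at least $e^{-O(n)}\prod_{v\in F}N_v(\log^3n)^{-1}$. Inequality (4), conditionally on $(G^\circ,V_0)$ and with $x=n$, gives the upper bound for all $F$.

For the lower bound, put $r=1/\log n$ and $N_v=N_v(r)$. Scan the users in decreasing order of $N_v$. Make a user a center if its crowd is disjoint from the crowds of all earlier centers. Assign each $v$ to the first center $u$ whose crowd meets its own; then $N_u\ge N_v$.

This partitions $V$ into cells of squared diameter at most $16r$. Write $M_v$ for the size of the cell of $v$, and $\log_+=\max\{\log,0\}$. Since $x\log_+(N/x)\le N$ and the crowds of the centers are disjoint,
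$$\sum_v\log_+(N_v/M_v)\le n.\tag{13}$$

Let $\mathcal I$ consist of $z$ and the image under $\pi$ of each cell. Given $\mathcal I$, the permutation is uniform within cells, and $A$ is independent of $(\pi,B^\circ)$. Since $M!/(M-j)!\ge(M/e)^j$,
$$\mathbb P(\pi_F\mid\mathcal I)\le\prod_{v\in F}\frac e{M_v}.\tag{14}$$

Let $Q$ be the law of $B^\circ$ given $\theta$. Let $\bar Q$ be the law obtained by replacing each $p_{uv}$ with its average over $\mathrm{cell}(u)\times\mathrm{cell}(v)$; it is determined by $\mathcal I$. Three uses of (4) show that a.a.s., for all $F$,
$$\mathbb P(\pi_F\mid G^\circ)\le e^n\,\mathbb P(\pi_F\mid G^\circ,\mathcal I),$$
$$\mathbb P(B^\circ\mid\mathcal I,\pi_F)\le e^nQ(B^\circ),\qquad \mathbb P(B^\circ\mid\mathcal I)\ge e^{-n}\bar Q(B^\circ).$$
Bayes' rule, (13) and (14) then give
$$h(F)\ge\sum_{v\in F}\log N_v-5n-\log\frac{Q(B^\circ)}{\bar Q(B^\circ)}.\tag{15}$$

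To bound the last term we use the standard inequality $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$; see [15]. At each pair, the ratio of the two laws is at most $n^2$. The squared Hellinger distance $\sum_x(\sqrt{q_p(x)}-\sqrt{q_{p'}(x)})^2$ is convex in $p'$ and is at most $2s(\sqrt p-\sqrt{p'})^2$. With $u'$ and $v'$ independent and uniform in the cells of $u$ and $v$, it follows that
$$\mathrm{KL}(Q\|\bar Q)\le(2+2\log n)\sum_{u,v}2s\,\mathbb E\big(\sqrt{p_{uv}}-\sqrt{p_{u'v'}}\big)^2\le(2+2\log n)\cdot128\,nr .$$
The second step passes through $p_{u'v}$ and uses the diameter of the cells. So the log-likelihood ratio in (15) has mean $O(n)$. Its negative part has mean at most one by (4). It is therefore at most $n\log\log n$ a.a.s. ∎

Let $I_v=s^2\sum_{u\ne v}J(p_{uv})$, with $J$ as in (1) and $J(0)=0$.

**Corollary 2.1.** *In this block model, suppose that $p_0$ is bounded below, $m=O(n\log n)$ and $s\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$. Suppose that for constants $\iota$ and $\beta$, a.a.s.*
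$$\sum_v|I_v-\iota\log n|=o(n\log n),\qquad\sum_v|\log N_v(r)-\beta\log n|=o(n\log n)$$
*for both $r=1/\log n$ and $r=\log^3n$. If $\iota>2\beta$, a posterior sample a.a.s. identifies $n-o(n)$ users. If $\iota<2\beta$, every attack a.a.s. identifies only $o(n)$ users.*

*Proof.* Condition (3) holds with $\gamma=\varepsilon/2$. Given $\theta$, the terms of $\ell$ are independent and bounded. They have means $s^2J(p_e)+O(s^3p_e)$ and second moments $O(s^2p_e)$. Bernstein's inequality, a union bound and Theorem 2 give, a.a.s. and uniformly in $F$,
$$\Phi(F)=s^2\sum_{e\subseteq F}J(p_e)-\beta|F|\log n+o(n\log n).$$
With weight $s^2J(p_e)$ on each pair, the pairs inside $F$ weigh at most $\frac12\sum_{v\in F}I_v$. The remaining pairs weigh at least $\frac12\sum_{v\notin F}I_v$. Hence, up to $o(n\log n)$,
$$\Phi(F)-\Phi(\emptyset)\le\Big(\frac\iota2-\beta\Big)|F|\log n,\qquad\Phi(V)-\Phi(F)\ge\Big(\frac\iota2-\beta\Big)(n-|F|)\log n .$$
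Apply parts (c) and (b) of Theorem 1, respectively. ∎

We give two examples. In the *torus model*, fix $\kappa>0$ and a dimension $D$. The communities are the points of a regular grid in $(\mathbb R/\mathbb Z)^D$ with $\lfloor n^{\kappa/D}\rfloor$ points per side. Labels are independent and uniform, and $P_{ij}=w(i-j)$. Here $w$ is a fixed even $C^1$ function with values in $(0,1)$. It is nondegenerate in the sense that $\int(w(y+x)-w(y))^2dy\ge c_0|x|^2$ for some $c_0>0$, where $|x|$ is the distance to the origin in the torus. One such function is $\frac12+\frac1{4D}\sum_i\cos2\pi x_i$.

In the *ring model*, fix $p,\eta\in(0,1)$. The users occupy the $n$ positions of a cycle in a hidden uniform order. Two users are joined with probability $p$ if they are at most $\Delta=\lfloor n^\eta\rfloor$ steps apart, and are never joined otherwise.

**Corollary 2.2.** *Fix $\lambda>0$. In each case below, a.a.s. $n-o(n)$ users can be identified if $\lambda>\lambda_*$, and only $o(n)$ if $\lambda<\lambda_*$.*

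*(a) In the torus model with $ns^2=\lambda\log n$,*
$$\lambda_*=\frac{2\max\{0,\,1-\min(\kappa,D/4)\}}{\int J(w(x))\,dx}.$$

*(b) In the ring model with $2\Delta s^2=\lambda\log n$, $\ \lambda_*=\eta/J(p)$.*

*Proof.* (a) The functions $(w(\cdot+x)-w)^2/|x|^2$, $x\ne0$, are uniformly bounded and equicontinuous. Their grid averages therefore converge uniformly to their integrals. Hoeffding's inequality and a union bound over pairs of communities show that a.a.s., for all $u$ and $v$,
$$d(u,v)^2=\Theta\big(ns\,|z_u-z_v|^2\big),\qquad I_v=\Big(\lambda\int J(w)+o(1)\Big)\log n .$$
Since $ns=n^{1/2+o(1)}$, both crowds of $v$ lie between two balls of radius $n^{-1/4+o(1)}$ around $z_v$. Such a ball contains a fraction $n^{-\min(\kappa,D/4)+o(1)}$ of the grid. By Chernoff's bound, Corollary 2.1 applies with $\beta=\max\{0,1-\min(\kappa,D/4)\}$.

(b) For large $n$, users $j$ steps apart have $d^2=2sp\min\{j,2\Delta+1\}$. Since $s=n^{-\eta/2+o(1)}$, both crowds have size $n^{\eta/2+o(1)}$. Also $I_v=\lambda J(p)\log n$. Apply Corollary 2.1 with $\beta=\eta/2$. ∎

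*Remark 3.* For $D\le3$ and $\kappa\ge D/4$, the constant $2$ in (1) becomes $2(1-D/4)$. Each hidden dimension removes a quarter of a user's anonymity before any common edge is used. If the labels are public and $\kappa<1$, Remark 2 and the proof of Corollary 2.1 give the constant $2(1-\kappa)$. Hiding the labels thus raises the threshold exactly when $\kappa>D/4$.

## V. Conclusion

Under the low-sampling condition (3), we reduced de-anonymization with hidden structure, up to $O(1)$ nats per user, to the same problem with conditionally independent edges together with a maximization over sets of users. For block models whose crowd sizes are insensitive to logarithmic changes of level, the reduction is explicit at leading order, and it gives sharp thresholds for the torus and ring models. We do not know whether the formula persists for constant sampling probabilities, or for arbitrarily small nonzero edge probabilities.

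## References

[1] A. Narayanan and V. Shmatikov, "De-anonymizing social networks," *IEEE Symposium on Security and Privacy*, 2009.

[2] P. Pedarsani and M. Grossglauser, "On the privacy of anonymized networks," *ACM SIGKDD*, 2011.

[3] E. Onaran, S. Garg and E. Erkip, "Optimal de-anonymization in random graphs with community structure," arXiv:1602.01409.

[4] D. Cullina, K. Singhal, N. Kiyavash and P. Mittal, "On the simultaneous preservation of privacy and community structure in anonymized networks," arXiv:1603.08028.

[5] M. Z. Rácz and A. Sridhar, "Correlated stochastic block models: Exact graph matching with applications to recovering communities," arXiv:2107.06767.

[6] Y. Wu, J. Xu and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching," arXiv:2102.00082.

[7] J. Ding and H. Du, "Matching recovery threshold for correlated random graphs," arXiv:2205.14650.

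[8] H. Du, "Optimal recovery of correlated Erdős–Rényi graphs," arXiv:2502.12077.

[9] M. Z. Rácz and A. Sridhar, "Matching correlated inhomogeneous random graphs using the $k$-core estimator," *IEEE ISIT*, 2023.

[10] L. Vassaux, "Graph alignment in sparse inhomogeneous models via self-overlap," arXiv:2607.14948.

[11] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," *ACM–SIAM SODA*, 2022.

[12] H. Wang, Y. Wu, J. Xu and I. Yolou, "Random graph matching in geometric models: The case of complete graphs," *COLT*, 2022.

[13] M. H. Ahmad Yarandi and L. Ganassali, "Sharp statistical thresholds for attributed Gaussian graph matching," arXiv:2603.23305.

[14] S. Arora, A. Frieze and H. Kaplan, "A new rounding procedure for the assignment problem with applications to dense graph arrangement problems," *Mathematical Programming*, vol. 92, 2002.

[15] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, 1998.
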